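\documentclass[runningheads,envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb,tikz}
\spnewtheorem{fact}[theorem]{Fact}{\bfseries}{\rmfamily}
\spnewtheorem*{sketch}{Proof Sketch}{\itshape}{\rmfamily}
\newcommand{\B}{\{0,1\}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Prob}{\mathcal{P}}

\begin{document}

\title{Complexity of Discrete Energy Minimization\\ from the Half Adder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complexity of Energy Minimization from the Half Adder}
\institute{}
\maketitle

\begin{abstract}
Pairwise energy minimization is the usual formulation of MAP inference in
Markov random fields. Li, Shekhovtsov and Huber proved it exp-APX-complete
already for two labels, starting from the completeness of a weighted
satisfiability problem. Is such a starting point needed? We show that it is
not. We reduce an arbitrary problem in exp-APX directly to a 2-label energy,
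which consists of the output of a circuit, read as a binary number, and one
square $(a+b-s-2t)^2$ per gate. The only outside fact used is that circuits
simulate polynomial-time algorithms. Three copies of the same square remove an
edge crossing. This reproves the planar theorem of Li et al.\ and lowers the
number of labels in it from three to two, a case they left open.

\keywords{Energy minimization, QPBO, exp-APX, AP-reduction, half adder,
planar graph}
\end{abstract}

\section{Introduction}

Given a graph $(\V,\E)$, a finite label set $\mathcal L$, and tables of unary
and pairwise costs, \emph{energy minimization} asks for a labeling
$x\in\mathcal L^{\V}$ that minimizes
\begin{equation}\label{eq:energy}
f(x)=\sum_{u\in\V}f_u(x_u)+\sum_{(u,v)\in\E}f_{uv}(x_u,x_v).
\end{equation}
For $\mathcal L=\B$ the energies are exactly the polynomials of degree at most
two, and one speaks of quadratic pseudo-Boolean optimization (QPBO).

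Li, Shekhovtsov and Huber~\cite{LSH} determined how hard this problem is to
approximate. Their main theorem says that QPBO is exp-APX-complete: every NP
optimization problem for which a feasible solution is easy to find reduces to
it in an approximation preserving way. We give a short, direct proof of this
theorem and carry it over to planar graphs.

\medskip\noindent
\textbf{General case} (Section~\ref{sec:general}). The proof in~\cite{LSH}
imports the exp-APX-completeness of W3SAT-triv, a weighted form of 3-SAT. It
then expands clauses into cubic polynomials, lowers the degree by one of two
identities from~\cite{Ishikawa} according to a sign, checks that the result
stays non-negative, and treats satisfiable and unsatisfiable formulas
separately. \emph{Our proof needs no previously known complete problem, no
clauses and no degree reduction.} A half adder is described by one linear
equation, so its penalty is a square, which is quadratic and non-negative on
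sight.

\medskip\noindent
\textbf{Planar case} (Section~\ref{sec:planar}). In~\cite{LSH}, a crossing is
removed with two kinds of 3-label gadgets and 22 auxiliary nodes. We use three
half adders and 8 binary nodes. Planar energy minimization is therefore
exp-APX-complete for every number of labels $k\ge2$.

\subsection{Related Work}

The ingredients of our proof are known, and they come from two lines of work.
In structural complexity, giving the output bits of a computation the weights
$1,2,4,\dots$ is the device by which Krentel~\cite{Krentel} and Orponen and
Mannila~\cite{OM} obtained complete weighted satisfiability problems.
Crescenzi et al.~\cite{CKST} related maximization to minimization under
AP-reductions. Falling back on a known feasible solution is the idea behind
W3SAT-triv~\cite{Ausiello}. The proof in~\cite{LSH} relies on these ideas
through the completeness theorem it cites. We apply them to the energy itself,
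without passing through formulas.

In physics, Biamonte~\cite{Biamonte}, Gu and Perales~\cite{GP}, and Whitfield
et al.~\cite{WFB} encoded circuits in the ground states of Ising models by
summing gate penalties. The closest of these to our argument is~\cite{GP},
which derives NP-completeness of the planar ground state problem in this way.
Squared addition equations are a standard penalty in QUBO formulations of
factoring; see, e.g.,~\cite{RKJ}. Crossing two wires with three XOR gates is
classical~\cite{McColl} and is also used in~\cite{GP}. De las Cuevas and
Cubitt~\cite{DC} showed that the planar Ising model with fields simulates all
spin models, and Reinhart et al.~\cite{RED} give an explicit binary crossing
gadget for this purpose. Ours is a compact gadget of the same kind.

For planar energies with three labels and an optimum that may be zero,
Fox-Epstein et al.~\cite{FLM} ruled out every approximation ratio by a
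reduction from 3-coloring. A gap argument of this type does not by itself give
completeness, for which near-optimal solutions of an arbitrary problem must be
recovered. Our contribution is the direct completeness proof. We have not seen
the completeness of the planar 2-label problem stated before.

\section{Definitions and Notation}\label{sec:defs}

We work with the definitions of Ausiello et al.~\cite{Ausiello}, in the form
used in~\cite{LSH}.

\begin{definition}[Class NPO]
A problem in NPO has a set of instances $p$, recognizable in polynomial time.
The feasible solutions of $p$ are binary strings $y$ of length polynomial in
$|p|$, and feasibility is decidable in polynomial time. Each feasible solution
has a positive integer measure $m(p,y)$, computable in polynomial time. The
goal is either to minimize or to maximize it. If $m^*$ is the optimal measure,
the \emph{performance ratio} of $y$ is
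$R(p,y)=\max\{m(p,y)/m^*,\,m^*/m(p,y)\}$.
\end{definition}

\begin{definition}[Class exp-APX]
An NPO problem is in exp-APX if a polynomial-time algorithm returns, for every
instance $p$, a feasible solution of ratio at most $2^{q(|p|)}$, where $q$ is
a fixed polynomial.
\end{definition}

\begin{definition}[AP-reduction]
An AP-reduction from $\Prob_1$ to $\Prob_2$ consists of a constant $\alpha>0$
and polynomial-time maps $\pi$ and $\sigma$. The map $\pi$ sends instances of
$\Prob_1$ to instances of $\Prob_2$ and preserves the existence of feasible
solutions. For each feasible solution $x$ of $\pi(p)$, the solution
$\sigma(p,x)$ is feasible for $p$, and for each rational $r>1$,
\[
R_2(\pi(p),x)\le r\quad\Longrightarrow\quad
R_1(p,\sigma(p,x))\le 1+\alpha(r-1).
\]
A member of exp-APX is \emph{exp-APX-complete} if every member AP-reduces
to it.
\end{definition}

AP-reductions compose, with their constants multiplied. The one result we take
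from the literature is the textbook simulation of algorithms by circuits.

\begin{fact}[{\cite[Theorem 6.6 and Remark 6.7]{AB}}]\label{fact:circuit}
Fix a polynomial-time algorithm that computes a non-negative integer $A(p,z)$
from two strings. Given $p$, $n$ and $\ell$, one can construct, in time
polynomial in $|p|+n+\ell$, a Boolean circuit that maps each $z\in\B^n$ to the
$\ell$ lowest bits of $A(p,z)$.
\end{fact}

\noindent
We take the gates to be two-input AND and XOR, with the constant $1$
available. This suffices because $\neg a=a\oplus1$.

\section{Completeness for the General Case}\label{sec:general}

The problem is that of~\cite{LSH}. Individual costs may have either sign, but
the total energy is required to be positive.

\medskip\noindent\textbf{Problem QPBO}
\begin{description}
\item[\textnormal{\textsc{instance:}}] An energy~\eqref{eq:energy} with
$\mathcal L=\B$ and integer tables written in binary, such that $f(x)\ge1$ for
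all $x$.
\item[\textnormal{\textsc{solution:}}] Any labeling $x\in\B^{\V}$.
\item[\textnormal{\textsc{measure:}}] $f(x)$, to be minimized.
\end{description}
The $k$-label problem is the same with $\mathcal L=\{0,\dots,k-1\}$.

\begin{theorem}[{\cite[Theorem 3.1]{LSH}}]\label{th:main}
The problem QPBO is complete for exp-APX.
\end{theorem}

\begin{sketch} (Details in Appendix~\ref{app:general}.)
\begin{enumerate}
\item Decode every bit string $z$ as a feasible solution of the given problem.
Its cost $c(z)$ is the measure, or a scaled reciprocal of the measure if the
goal is to maximize.
\item Take a circuit for the cost. The energy is the number on the output
wires plus a large penalty for each incorrect gate.
\item From any labeling, read $z$ off the input wires. Its cost is at most the
energy, and the two minima agree.
\end{enumerate}
\end{sketch}

The penalty in Step 2 is the building block of the whole paper.

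\medskip\noindent\textsc{HalfAdder}\quad For bits $a,b,s,t$, put
\[
H(a,b,s,t)=(a+b-s-2t)^2 .
\]
This is a non-negative integer. It vanishes exactly when $t$ and $s$ are the
two binary digits of $a+b$, that is,
\begin{equation}\label{eq:H}
H(a,b,s,t)=0\quad\Longleftrightarrow\quad
s=a\oplus b\ \text{ and }\ t=a\wedge b .
\end{equation}

Further labels can be added as duplicates of the label $1$, which gives the
multi-label statement.

\begin{corollary}[{\cite[Corollary 3.2]{LSH}}]\label{cor:k}
For each $k\ge2$, the $k$-label problem is complete for exp-APX.
\end{corollary}

\section{Completeness for the Planar Case}\label{sec:planar}

Li et al.\ proved completeness on planar graphs for three or more labels, and
asked whether the planar 2-label problem has a constant ratio
approximation~\cite[Section~4]{LSH}. Unless P${}={}$NP, it does not.

\begin{theorem}\label{th:planar}
QPBO on planar graphs is complete for exp-APX.
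\end{theorem}

\begin{sketch} (Details in Appendix~\ref{app:planar}.)
\begin{enumerate}
\item Draw the graph of a QPBO instance and place the gadget below at each
crossing.
\item Along each edge $(u,v)$, copy $x_u$ through the gadgets, and charge
$f_{uv}$ on the last piece of the edge.
\item Weight the penalties so that an incorrect copy never lowers the energy.
\end{enumerate}
\end{sketch}

\begin{corollary}\label{cor:planar}
For each $k\ge2$, the $k$-label problem on planar graphs is complete for
exp-APX.
\end{corollary}

\noindent\textsc{Cross}\quad Place binary nodes $a_1,a_2,a_3,a_4$ in this order
at equal distances around a circle, and a node $s$ at its center. For
$i=1,2,3$, place a node $t_i$ inside the triangle $a_ia_{i+1}s$. The penalty is
\begin{equation}\label{eq:cross}
H(a_1,a_2,s,t_1)+H(a_2,a_3,s,t_2)+H(a_3,a_4,s,t_3).
\end{equation}
Each summand couples only the corners of one triangle and the node inside it,
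so no two edges cross (Figure~\ref{fig:cross}). By~\eqref{eq:H}, the inner
nodes can be labeled to make~\eqref{eq:cross} zero if and only if
$a_1\oplus a_2=a_2\oplus a_3=a_3\oplus a_4$, which is to say
\begin{equation}\label{eq:copy}
a_1=a_3\quad\text{and}\quad a_2=a_4 .
\end{equation}

\begin{figure}[t]
\centering
\begin{tikzpicture}[v/.style={circle,draw,fill=white,inner sep=0pt,
  minimum size=5mm,font=\small}]
\draw[dotted] (0,0) circle (2.2);
\node[v] (a1) at (-2.2,0) {$a_1$};
\node[v] (a2) at (0,2.2) {$a_2$};
\node[v] (a3) at (2.2,0) {$a_3$};
\node[v] (a4) at (0,-2.2) {$a_4$};
\node[v] (s) at (0,0) {$s$};
\node[v] (t1) at (-0.68,0.68) {$t_1$};
\node[v] (t2) at (0.68,0.68) {$t_2$};
\node[v] (t3) at (0.68,-0.68) {$t_3$};
\foreach \p/\q in {s/a1,s/a2,s/a3,s/a4,a1/a2,a2/a3,a3/a4,
  t1/a1,t1/a2,t1/s,t2/a2,t2/a3,t2/s,t3/a3,t3/a4,t3/s}
  \draw (\p)--(\q);
\draw[dashed] (a1)--(-3,0) (a2)--(0,3) (a3)--(3,0) (a4)--(0,-3);
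\end{tikzpicture}
\caption{The gadget \textsc{Cross}: three half adders with a common sum bit
$s$. The dashed lines are the remaining parts of the two edges that crossed.}
\label{fig:cross}
\end{figure}

\section{Discussion}

Three remarks clarify what the statements mean.

\medskip\noindent
\textbf{The gap is explicit.} Given a Boolean formula of length $N$, let
satisfying assignments cost $1$ and all others cost $2^N$. Our reductions
preserve the optimal value of a minimization problem. They therefore produce a
planar 2-label energy of size polynomial in $N$ whose minimum is $1$ if the
formula is satisfiable and $2^N$ otherwise. A polynomial-time approximation
with a polynomial ratio would distinguish the two cases.

\medskip\noindent
\textbf{Negative costs are necessary with two labels.} Expanding our squares
gives coefficients of both signs, as does the reduction in~\cite{LSH}. Suppose
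instead that all table entries are non-negative. Using 2-SAT, find the least
entry $\theta$ such that some labeling uses no entry above $\theta$. That
labeling has energy at most $(|\V|+|\E|)\theta$, while the optimum is at least
$\theta$. This subclass thus has a polynomial ratio, and our theorems make no
claim about it.

\medskip\noindent
\textbf{Positivity is part of the problem statement.} As in~\cite{LSH}, the
condition $f\ge1$ is assumed of an instance rather than tested. To make the
instances recognizable in polynomial time, one may admit all integer tables
and use the measure $\max\{1,f\}$. The results are unchanged, since every
energy produced by our reductions is at least $1$.

\section{Conclusion}

The exp-APX-completeness of QPBO follows from the definition of the class and
the linear equation of a half adder. The same equation handles planar graphs,
where two labels turn out to be enough. It would be interesting to know which
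restricted families of planar interactions remain complete.

\appendix

\section{Formal Proofs}

All the energy minimization problems above lie in exp-APX. Indeed, every
labeling is feasible, and its energy lies between $1$ and the sum of the
absolute values of all table entries, which is at most exponential in the
input size. Only hardness remains to be proved.

\subsection{General Case}\label{app:general}

\noindent\textbf{Theorem~\ref{th:main}.} \emph{The problem QPBO is complete
for exp-APX.}

\begin{proof}
Fix a problem in exp-APX and let $p$ be an instance. Compute one feasible
solution $y_0$. Take $n$, a fixed polynomial in $|p|$, such that all feasible
solutions have length less than $n$ and measure at most $2^n$.

\smallskip\noindent\emph{1. The cost.}
For $z\in\B^n$, let $y(z)=y$ if $z$ is a feasible solution $y$ followed by the
padding $10\cdots0$, and let $y(z)=y_0$ otherwise. Then $y(z)$ ranges over
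exactly the feasible solutions. Write $m(z)=m(p,y(z))$ and put
\[
c(z)=\begin{cases}
m(z)&\text{if the goal is to minimize,}\\
\lfloor 4^n/m(z)\rfloor&\text{if the goal is to maximize.}
\end{cases}
\]
This is an integer between $1$ and $4^n$, computable in polynomial time from
$p$ and $z$. Let $c^*=\min_z c(z)$.

\smallskip\noindent\emph{2. The energy.}
By Fact~\ref{fact:circuit}, construct a circuit with input $z$ whose outputs
$o_0,\dots,o_{2n-1}$ are the bits of $c(z)-1$. Regard each gate $i$ as a half
adder with inputs $a_i,b_i$, an XOR output $s_i$ and an AND output $t_i$, one
of the two outputs being unused. Let $x$ consist of the input bits $z$ and
free binary variables $s_i,t_i$ for all gates. Thus each of $a_i$, $b_i$,
$o_j$ is a variable of $x$ or the constant $1$. Define $\pi(p)$ to be the
quadratic polynomial
\begin{equation}\label{eq:main}
f(x)=1+\sum_{j=0}^{2n-1}2^jo_j+4^n\sum_i(a_i+b_i-s_i-2t_i)^2 ,
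\end{equation}
which can be written down in polynomial time.

If all the squares vanish, then every gate is correct by~\eqref{eq:H}, and
$f(x)=c(z)$. Every $z$ extends to such a labeling, by evaluating the circuit.
If some square does not vanish, then $f(x)>4^n\ge c(z)$. Hence
\begin{equation}\label{eq:key}
f(x)\ge c(z)\ge1\ \text{ for all }x,\qquad \min f=c^* .
\end{equation}
In particular, $f$ is an instance of QPBO.

\smallskip\noindent\emph{3. The ratio.}
Put $\sigma(p,x)=y(z)$, and suppose that $x$ has ratio at most $r$.
By~\eqref{eq:key}, $c(z)/c^*\le r$. For a minimization problem, $c(z)/c^*$ is
the ratio of $y(z)$, so we have an AP-reduction with $\alpha=1$.

For a maximization problem, $c^*=\lfloor4^n/m^*\rfloor$. If $m(z)=m^*$, the
ratio of $y(z)$ is $1$. Otherwise
$4^n/m(z)-4^n/m^*\ge4^n/(m(z)\,m^*)\ge1$, so $c(z)-c^*\ge1$, and
\[
\frac{m^*}{m(z)}=\frac{4^n/m(z)}{4^n/m^*}\le\frac{c(z)+1}{c^*}
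\le\frac{2c(z)-c^*}{c^*}\le1+2(r-1).
\]
This is an AP-reduction with $\alpha=2$. \qed
\end{proof}

\noindent\textbf{Corollary~\ref{cor:k}.} \emph{For each $k\ge2$, the $k$-label
problem is complete for exp-APX.}

\begin{proof}
For $x\in\{0,\dots,k-1\}^{\V}$, let $\bar x_u=\min\{x_u,1\}$. Given a QPBO
instance $f$, the function $x\mapsto f(\bar x)$ is a $k$-label energy on the
same graph with the same minimum. The map $x\mapsto\bar x$ preserves the
energy and hence the ratio. \qed
\end{proof}

\subsection{Planar Case}\label{app:planar}

\noindent\textbf{Theorem~\ref{th:planar}.} \emph{QPBO on planar graphs is
complete for exp-APX.}

\begin{proof}
By Theorem~\ref{th:main}, it suffices to reduce from QPBO. Let $f$ be an
instance on $(\V,\E)$.

\smallskip\noindent\emph{1. The drawing.}
Give each node its own block of consecutive integer points on the horizontal
axis, one point per incident edge. Place the node below its block and join it
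to these points. Complete the $j$-th edge by going up from one of its two
points to height $j$, across, and down to the other. There are at most
$2|\E|^2$ crossings, each at an integer point where one vertical segment meets
one horizontal segment. Replace the disk of radius $1/3$ around each crossing
by a copy of \textsc{Cross}, with $a_1,\dots,a_4$ at the points where the two
edges meet its boundary. The resulting graph is planar. Each original edge is
now a sequence of pieces, and consecutive pieces end at opposite nodes of a
gadget.

\smallskip\noindent\emph{2. The energy.}
Let $x$ label the original nodes and $w$ the new ones. Traverse each original
edge $(u,v)$ from $u$ to $v$. Put the table $f_{uv}$ on its last piece, the
start of that piece taking the place of $u$. Let $\tilde f(x,w)$ be the sum of
these terms and the original unary terms. On every other piece, with end
labels $a$ and $b$, put the penalty $(a-b)^2$. Let $Q(x,w)$ be the sum of
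these penalties and of all the gadget penalties~\eqref{eq:cross}. Define
\[
g=\tilde f+MQ,\qquad M=2\sum_{(u,v)\in\E}\max_{a,b}|f_{uv}(a,b)| .
\]
This is a planar 2-label energy, computable in polynomial time.

\smallskip\noindent\emph{3. The ratio.}
If $Q=0$, then by~\eqref{eq:copy} the label $x_u$ is copied along each edge
$(u,v)$ up to the start of its last piece, so $g(x,w)=f(x)$. Every $x$ extends
to a labeling with $Q=0$: make these copies, and then label the inner nodes of
each gadget, as~\eqref{eq:copy} permits. If $Q\ne0$, then $Q\ge1$, and
$\tilde f(x,w)\ge f(x)-M$ gives $g(x,w)\ge f(x)$. Thus $g(x,w)\ge f(x)\ge1$
always, and $\min g=\min f$. Discarding $w$ therefore does not increase the
ratio, and we have an AP-reduction with $\alpha=1$. \qed
\end{proof}

\noindent\textbf{Corollary~\ref{cor:planar}.} \emph{For each $k\ge2$, the
$k$-label problem on planar graphs is complete for exp-APX.}

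\begin{proof}
Combine Theorem~\ref{th:planar} with the reduction in the proof of
Corollary~\ref{cor:k}, which leaves the graph unchanged. \qed
\end{proof}

\end{document}
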